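\documentclass{article}
\usepackage{amsmath, amssymb, mathtools}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\NA}{\mathcal{N}_A}
\newcommand{\NB}{\mathcal{N}_B}
\newcommand{\eps}{\varepsilon}
\newcommand{\claim}[1]{\par\bigskip\noindent\textbf{#1.} }
\newcommand{\pf}{\par\smallskip{\small\textsc{Proof.}} }
\newcommand{\step}[1]{\par\smallskip\emph{#1.} }

\begin{document}

\title{Exact Conditions and Error Rates for the One-Sample Log-Rank Test with an Estimated Reference Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Single-arm survival trials are often judged against a reference curve that was estimated from a historic cohort. Danzer, Feld, Faldum and Schmidt corrected the one-sample log-rank test for the variability of this estimate. Their limit theorem requires fixed distributions, a fixed allocation ratio and a time horizon at which a positive fraction of the historic cohort is still at risk. The test itself uses the entire follow-up. We remove all three restrictions. One explicit index of the design tends to zero if and only if the test statistic is asymptotically standard normal. For fixed distributions this is a slow variation condition, which is weaker than finiteness of the asymptotic variance. We also bound the error of the normal approximation from above and below, with absolute constants, for all sample sizes and all censoring distributions. The two bounds have the same order, up to a term no larger than the inverse square root of the expected number of events. A case study shows that cutting the analysis at the end of the historic follow-up can leave an error of exact order $1/\log n$.
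\end{abstract}

\section{Introduction}

The one-sample log-rank test \cite{Breslow} compares the number of events in a trial cohort with the number predicted by a reference curve. If that curve is estimated from historic patients but treated as known, the test rejects too often. Danzer, Feld, Faldum and Schmidt \cite{DFFS} therefore added the variance of the Nelson--Aalen reference curve to the denominator (see also \cite{DFFS2}). Later work has provided corrections that need only summary statistics of the control arm \cite{Feld} or that use a parametric reference curve \cite{DS}.

The main theorem of \cite{DFFS} gives a Gaussian limit on an interval $[0,s_0]$, provided that a historic patient is still at risk at $s_0$ with positive probability. The proposed test is evaluated at $s=\infty$, where this fails. The gap matters, because each historic event is weighted by the ratio of the two numbers at risk, and this ratio can become very large when the historic cohort runs out.

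General theory closes the gap only in part. Gill \cite{Gill80} gave sufficient conditions for normality of weighted two-sample statistics on the whole time axis, and \cite{Gill83,Ying} treat the Kaplan--Meier process. These results assume a finite limiting variance and give no rate. Higher-order approximations for censored data, such as \cite{Gu,ChenLo}, concern fixed regular models. Complete answers exist for self-normalized sums of \emph{independent} variables. The normal limit was characterized in \cite{GGM} and, for triangular arrays, in \cite{LLSSX}. A Berry--Esseen bound is in \cite{BG}, and the exact rate up to a term $n^{-1/2}$ is in \cite{HW}. Our statements are modelled on these results but do not follow from them. The summands of the corrected log-rank statistic are dependent through the risk sets, and the dependence is strongest in the tail that decides whether the test works.

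We give a necessary and sufficient condition for the normal limit of the corrected statistic along any sequence of designs, together with upper and lower finite-sample bounds on the approximation error. Nothing is assumed about the allocation ratio or the two censoring distributions. To our knowledge, neither a necessary condition nor an error bound was previously available for this test.

Section 2 fixes the setting and Section 3 presents the results. Section 4 expresses them in numbers of events, and Section 5 applies them to designs with unequal follow-up. Section 6 discusses their limits. Formal statements and proofs are in Appendix A, and the calculations for the examples are in Appendix B.

\section{General Aspects}

\subsection{Notation}

Group $A$ is the historic cohort and group $B$ the trial cohort. Group $x$ consists of a set $\mathcal N_x$ of $n_x$ patients, and $\pi\coloneqq n_B/n_A$. Patient $j$ has a survival time $T_j$ with a continuous distribution and a censoring time $C_j\in[0,\infty]$ with an arbitrary distribution. All these times are independent, and their distributions depend only on the group. We write $C_x$ for a censoring time from group $x$. The observation is $\xi_j\coloneqq(X_j,\delta_j)$, where $X_j\coloneqq T_j\wedge C_j$ and $\delta_j\coloneqq\one\{T_j\le C_j\}$.

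Let $N_j(t)\coloneqq\delta_j\one\{X_j\le t\}$ and $Y_j(t)\coloneqq\one\{X_j\ge t\}$, with group sums $N_x$ and $Y_x$. Put $J_A\coloneqq\one\{Y_A>0\}$ and $0/0\coloneqq0$. The reference curve is the Nelson--Aalen estimator $\widehat\Lambda_A(s)\coloneqq\int_0^s (J_A/Y_A)\,dN_A$. The expected numbers at risk and the expected numbers of events are
\[
a_x(t)\coloneqq E[Y_x(t)],\qquad d_x\coloneqq E[N_x(\infty)].
\]
We abbreviate $a\coloneqq a_A$ and $b\coloneqq a_B$, and assume $d_B>0$.

\subsection{The Testing Problem}

All results are derived under the null hypothesis of equal cumulative hazards,
\[
H_0:\ \Lambda_A=\Lambda_B\eqqcolon\Lambda .
\]
An analysis that stops at a horizon $s_{max}$ is obtained by replacing each $C_j$ with $C_j\wedge s_{max}$. Every deterministic horizon is thus included, even one that changes with the sample size, and $H_0$ is then needed only on $[0,s_{max}]$.

\section{The Testing Procedure}

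\subsection{Motivation}

The statistic of \cite{DFFS} is $Z\coloneqq U(\infty)/\sqrt{V(\infty)}$, where
\begin{equation}
U(s)\coloneqq N_B(s)-\int_0^s\frac{Y_B}{Y_A}\,dN_A,\qquad
V(s)\coloneqq N_B(s)+\int_0^s\frac{Y_B^2}{Y_A^2}\,dN_A .
\end{equation}
In the notation used there, $U=n_B^{1/2}\widehat M_0$ and $V=n_B\widehat\Sigma^2$. We study
\[
K\coloneqq\sup_{y\in\mathbb R}|P(Z\le y)-\Phi(y)|,
\]
with $\Phi$ the standard normal distribution function. This is the largest gap between the actual and the nominal level of a one-sided test. For a two-sided test the gap is at most $2K$.

Define the measure $d\mu\coloneqq b\,d\Lambda$, which has mass $d_B$, and on $\{b>0\}$ the function $R\coloneqq1+b/a\in[1,\infty]$. The usual large-sample variance of $U(\infty)$ is $\int R\,d\mu$. This may be infinite, or dominated by historic events that are unlikely to occur at all. We therefore truncate $R$ at the scale of the statistic. Let $\sigma>0$ be the solution of
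\begin{equation}\label{sigma}
\sigma^2=\int(R\wedge\sigma)\,d\mu .
\end{equation}
It exists and is unique, since $\sigma^{-2}\int(R\wedge\sigma)\,d\mu$ decreases continuously and strictly from $\infty$ to $0$. Set
\begin{equation}
\Delta\coloneqq\frac1{\sigma^3}\int(R\wedge\sigma)^2\,d\mu,\qquad
\beta\coloneqq\frac1\sigma\int\Big(1-\frac a{n_A}\Big)^{n_A}d\mu .
\end{equation}
The index $\Delta\in(0,1]$ measures the influence of single events. The index $\beta$ equals $E[U(\infty)]/\sigma$. It is the bias caused by trial patients who are followed after the last historic patient has left. Both can be computed at the planning stage.

\subsection{Accuracy of the Significance Test}

By Theorem 1 (see Appendix A), there are absolute constants $c,C>0$ such that for every design
\begin{equation}\label{main}
c\,(\Delta+\beta)-\frac{d_B}{\sigma^3}\ \le\ K\ \le\ C\,(\Delta+\beta).
\end{equation}
If $d_B>1$, then $d_B/\sigma^3\le d_B^{-1/2}\le\Delta$ by Lemma 1. In that case $K+d_B^{-1/2}$ and $\Delta+\beta$ agree up to absolute factors.

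By Theorem 2, along any sequence of sample sizes and distributions,
\begin{equation}\label{iff}
Z\stackrel{\mathcal D}{\to}\mathcal N(0,1)\quad\Longleftrightarrow\quad\Delta\to0 .
\end{equation}
When this holds, the process $U/\sigma$ converges on the entire time axis to Brownian motion after a deterministic change of time, and $V/\sigma^2$ estimates the variance function uniformly. Theorem 1 of \cite{DFFS} is a special case. Under its assumptions $R$ is bounded on $[0,s_0]$, so that eventually $\sigma^2=\int_0^{s_0}R\,d\mu$, and $\Delta+\beta=O(n_B^{-1/2})$.

For fixed distributions, put
\begin{equation}\label{Ldef}
r(t)\coloneqq\frac{P(C_B\ge t)}{P(C_A\ge t)},\qquad \nu\coloneqq\frac{\mu}{n_B},\qquad L(y)\coloneqq\int(r\wedge y)\,d\nu .
\end{equation}
Suppose that $\pi$ stays away from $0$ and $\infty$. By Corollary 1, $Z$ is asymptotically standard normal exactly when $L$ varies slowly at infinity. The variance formula of \cite{DFFS} is finite only when $L$ is bounded.

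\section{Sample Size Requirements}

Sample size planning in \cite{DFFS} assumes the same censoring distribution in both groups. For such designs \eqref{main} gives (see Appendix B)
\begin{equation}\label{equal}
K\le C\sqrt{\frac1{d_A}+\frac1{d_B}}
\end{equation}
with an absolute constant. The bound depends only on the expected numbers of events. It holds for any survival curve, any allocation ratio and complete follow-up. Once $\pi$ exceeds an absolute constant and $d_A\ge2$, we also have $K\ge c\,d_A^{-1/2}$. Recruiting more trial patients therefore cannot make up for a small number of historic events.

\section{Case Study}

We now consider two settings with unequal follow-up. Both groups have size of order $n$. The symbol $\asymp$ means equality up to factors that are bounded away from $0$ and $\infty$ for large $n$.

First let both cohorts be recruited uniformly, so that $C_x\sim\mathcal U(f_x,\tau_x)$, and let survival be Weibull. If $\tau_B\le\tau_A$, then $K=O(n^{-1/2})$. If the trial has the longer follow-up, $\tau_B>\tau_A$, the outcome depends on the horizon:
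\begin{center}
\begin{tabular}{ll}
\hline
Horizon $s_{max}$ & Error of the normal approximation\\
\hline
$\infty$ & $K$ does not tend to $0$\\
$\tau_A$ & $K\asymp1/\log n$\\
$\tau_A-\eta$, where $n^{-1/2}\le\eta\to0$ & $K\asymp \eta^{-1}n^{-1/2}(\log(1/\eta))^{-3/2}$\\
\hline
\end{tabular}
\end{center}
Stopping at $\tau_A$ thus restores the normal limit, although $\int R\,d\mu=\infty$. The convergence is very slow, however, and stopping slightly earlier improves it greatly.

Next let survival be exponential, let the trial be uncensored, and let historic patients drop out at $\varrho>0$ times the event rate. Then $Z$ is asymptotically standard normal if and only if $\varrho\le1$, and
\[
K\asymp n^{-(1-\varrho)/(2+2\varrho)}\quad(0<\varrho<1),\qquad K\asymp(\log n)^{-1/2}\quad(\varrho=1).
\]
Here $\beta$ determines the rate, whereas $\Delta$ does so in the table. Hence neither index can be omitted from the upper bound in \eqref{main}.

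\section{Discussion}

The calibration of the corrected test depends on how the historic risk set compares with the trial risk set at the times when trial events occur. The indices $\Delta$ and $\beta$ quantify this and can be used to compare candidate horizons.

The results have some limits. We have not evaluated the constants in \eqref{main}, so the bounds give orders of magnitude and do not certify the level of a particular small trial. The lower bound concerns the worst one-sided level, and the two tail errors may partly cancel in a two-sided test. The lower bound is informative only when $\Delta+\beta$ is large compared with $d_B/\sigma^3$. Tied survival times and power are not treated.

\section*{Appendix A: Proof of Distributional Properties}

\noindent\textbf{Theorem 1.} \textit{There are absolute constants $c,C>0$ such that \eqref{main} holds under $H_0$ for all $n_A,n_B\ge1$, all continuous survival distributions and all censoring distributions with $d_B>0$.}

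\pf We use Stein's method. The notation of Step 0 is also used in the lemmas below.

\step{Step 0: Preparations}
Replace $T_j,C_j$ with $\Lambda(T_j),\Lambda(C_j)$. Since $\Lambda(T_j)$ is standard exponential, this almost surely preserves all comparisons of a survival time with another time. It changes none of $Z,\sigma,\Delta,\beta$. So we assume $\Lambda(t)=t$. Then $e^ta_x(t)$ is nonincreasing, and $M_j\coloneqq N_j-\int_0^\cdot Y_j\,dt$ are martingales, with group sums $M_x$. Almost surely no event time is tied with the time of another patient.

Fix $\theta\ge1$. Let $\cS\coloneqq\{t:b>0,\ R\le\theta\sigma\}$ and
\[
k\coloneqq\frac{\one_\cS Y_B}{\sigma(Y_A\vee1)},\qquad
\kappa\coloneqq\frac{\one_\cS\, b}{\sigma a},\qquad
\bar\kappa\coloneqq\kappa+\frac{\sigma^{-1/2}}{(1+t)^2(a\vee1)} .
\]
Put $h_j\coloneqq-k$ for $j\in\NA$ and $h_j\coloneqq1/\sigma$ for $j\in\NB$. Define the processes
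\begin{gather*}
u\coloneqq\sum_j\int_0^\cdot h_j\,dN_j,\qquad v\coloneqq\sum_j\int_0^\cdot h_j^2\,dN_j,\qquad
D\coloneqq\frac1\sigma\int_0^\cdot(1-\one_\cS J_A)Y_B\,dt,\\
u_0\coloneqq\frac{M_B}\sigma-\int_0^\cdot\kappa\,dM_A,\qquad v_0\coloneqq\frac{N_B}{\sigma^2}+\int_0^\cdot\kappa^2\,dN_A .
\end{gather*}
Then $u-D$ and $u_0$ are martingales with optional variations $v$ and $v_0$. When used as random variables, these symbols denote the values at $\infty$. We have $u_0=\sum_j\ell_j$, where $\ell_j$ is a centred function of $\xi_j$ and $|\ell_j|\le g_j$ with
\[
g_j\coloneqq\delta_j\bar\kappa(X_j)+\int_0^{X_j}\bar\kappa\,dt\quad(j\in\NA),\qquad g_j\coloneqq\frac{\delta_j+X_j}\sigma\quad(j\in\NB).
\]

Set $\eps\coloneqq\Delta+\beta$ and $m\coloneqq\Delta^{-3/2}$. Except in Step III, we assume that $\Delta$ is below a small constant depending on $\theta$. The same is assumed in Lemmas 2--6. By Lemma 1, $\eps$ is then small too, $1/\sigma\le\Delta$ and $1\le d_B\le\sigma^2$. Constants $c,C$ are absolute. Constants in $\lesssim$ and $O(\cdot)$ may depend on $\theta$ and on the order of a moment.

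The letter $\Theta$ denotes a nonnegative random variable, which may change from line to line, such that $E[\Theta^p\mid\xi_j]\lesssim1$ for every $p\geq 1$ and every $j\in\NA$. For any function $F\ge0$ we then have
\begin{equation}\label{rule}
E\Big[\Theta\sum_{j\in\NA}F(\xi_j)\Big]\lesssim\sum_{j\in\NA}E[F(\xi_j)].\tag{A.1}
\end{equation}

Let $n_*$ count the events of group $A$ in $\{b>0\}\setminus\cS$. If $n_*=0$, the processes $(u,v)$ and $(U/\sigma,V/\sigma^2)$ coincide. By Lemma 1,
\begin{equation}\label{big}
E[n_*]=\int_{R>\theta\sigma}\frac{d\mu}{R-1}\le\frac{2\Delta}\theta.\tag{A.2}
\end{equation}

For a patient $j$ and a time $t\le X_j$, let $F^+$ be the value of a statistic $F$ after $\xi_j$ is replaced with $(t,1)$, and let $\nabla F\coloneqq F^+-F$. For quantities that depend on $(j,t)$ write $\cI[F]\coloneqq\sum_j\int_0^{X_j}F_j(t)\,dt$. The parts of this sum from the two groups are $\cI_A$ and $\cI_B$. For $j\in\NA$ put $k_j\coloneqq\delta_jk(X_j)$. Then, for almost all $t$,
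\begin{equation}\label{dA}
\begin{split}
\nabla u&=-k(t)+k_j-\int_{(t,X_j)}\frac{k}{Y_A-1}\,dN_A,\\
\nabla v&=k(t)^2-k_j^2+\int_{(t,X_j)}k^2\frac{2Y_A-1}{(Y_A-1)^2}\,dN_A .
\end{split}\tag{A.3}
\end{equation}
For $j\in\NB$,
\begin{equation}\label{dB}
\nabla u=\frac{1-\delta_j}\sigma+\int_{(t,X_j]}\frac k{Y_B}\,dN_A,\qquad
\nabla v=\frac{1-\delta_j}{\sigma^2}-\int_{(t,X_j]}k^2\frac{2Y_B-1}{Y_B^2}\,dN_A .\tag{A.4}
\end{equation}
Finally, for $j\in\NA$ let
\[
H_j\coloneqq\int_0^{X_j}k\,dt,\qquad Q_{j,p}\coloneqq\int_{[0,X_j)}\frac{k^p}{Y_A-1}\,dN_A,\qquad k_*\coloneqq\int k\,\one\{Y_A=1\}\,dN_A .
\]
The two integrals in \eqref{dA} are at most $Q_{j,1}$ and $3Q_{j,2}$. Copson's inequality \cite[Theorem 331]{HLP} states that $\sum_i(\sum_{l\ge i}c_l/l)^q\le q^q\sum_lc_l^q$ for $c_l\ge0$ and $q>1$. Ranking group $A$ by decreasing $X_j$, we obtain
\begin{equation}\label{copson}
\sum_{j\in\NA}Q_{j,p}^q\le q^q\sum_{j\in\NA}k_j^{pq}.\tag{A.5}
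\end{equation}
This holds pathwise, and with any nonnegative function in place of $k$.

\step{Step I: Upper bound}
Take $\theta=1$. Fix a smooth nonincreasing $\phi:\mathbb R\to[1/2,2]$ with bounded derivatives and $\phi(y)=y^{-1/2}$ on $[1/2,2]$. Put $z\coloneqq u\phi(v)$. By Lemma 3(b), $E[1+v;\ v\notin[1/2,2]]\lesssim\Delta$. With \eqref{big}, this gives $P(Z\ne z)\lesssim\Delta$ and $E|v\phi(v)^2-1|\lesssim\Delta$.

Fix $y_0\in\mathbb R$. The bounded solution of $f'(y)-yf(y)=\one\{y\le y_0\}-\Phi(y_0)$ satisfies $|f|\le1$ and $|f'|\le1$ \cite[Lemma 2.3]{CGS}. By Lemma 5,
\[
|P(Z\le y_0)-\Phi(y_0)|\lesssim\eps+E\,\cI\big[|h|(|h|+|\nabla u|)\,\omega\big],
\]
and the differential equation shows that
\[
\omega\le(1+|z|)|\nabla z|+\one\{|z-y_0|\le|\nabla z|\},\qquad|\nabla z|\le2|\nabla u|+\Theta|\nabla v| .
\]
Let $\chi(s)\coloneqq s\one\{|z-y_0|\le s\}$. This function is nondecreasing, $\chi(s)\le s$, and $\chi(s+s')\le\chi(2s)+\chi(2s')$. Since $|z|+|h|+|\nabla u|\le\Theta$ by Lemmas 2 and 4, we obtain
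\[
(|h|+|\nabla u|)\,\omega\le\Theta(h^2+|\nabla u|^2+|\nabla v|)+\chi(2|h|+4|\nabla u|).
\]
By Lemma 4(a), it remains to prove
\begin{equation}\label{goal}
E\,\cI\big[|h|\,\chi(2|h|+4|\nabla u|)\big]\lesssim\Delta.\tag{A.6}
\end{equation}
Write $q_\gamma(y)\coloneqq\min\{1,\gamma^2/(y-y_0)^2\}$, with $q_\gamma(y_0)\coloneqq1$.

For $j\in\NB$, \eqref{dB} gives $2|h|+4|\nabla u|\le s_j+s_j'$, where
\[
s_j\coloneqq\frac{6(1+X_j)}\sigma,\qquad s_j'\coloneqq\frac4\sigma\Big|\int_0^{X_j}\frac{J_A}{Y_A}\,dM_A\Big| .
\]
By distinguishing $s_j'\le s_j$ from $s_j'>s_j$, we see that this patient contributes at most $2s_j(X_j/\sigma)q_{2s_j}(z)+2s_j'^2$ to the sum in \eqref{goal}. Apply Lemma 6 with $w_j=2s_jX_j/\sigma$ and $\gamma_j=2s_j$. Lemma 1(b) gives $\sum E[w_j\gamma_j]\lesssim d_B/\sigma^3$ and $\|\sum w_j\|_2\lesssim1$, so the first terms have total expectation $O(\Delta)$. By independence of the groups and Lemma 1(c),
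\[
\sum_{j\in\NB}E[s_j'^2]=\frac{16}{\sigma^2}\int b\,E\Big[\frac{J_A}{Y_A}\Big]dt\lesssim\frac1\sigma\le\Delta .
\]

For group $A$ put $\Psi(s)\coloneqq s^2q_s(z)=\min\{s^2,s^4/(z-y_0)^2\}$. Then $s\chi(s')\le\Psi(s)+\Psi(s')$ and $\Psi(s+s')\le16(\Psi(s)+\Psi(s'))$. Split $k$ into its parts above and not above $|z-y_0|$, and apply \eqref{copson} to them with $q=2$ and $q=4$, respectively. This yields $\sum\Psi(Q_{j,1})\lesssim\sum\Psi(k_j)$. By \eqref{dA},
\begin{equation}\label{modular}
\cI_A\big[k\,\chi(2k+4|\nabla u|)\big]\lesssim\int Y_A\Psi(k)\,dt+\sum_{j\in\NA}\Psi(k_j+H_j).\tag{A.7}
\end{equation}
Let $\mathcal G$ be the event that $|Y_x-a_x|\le a_x/2$ on $\{a_x\ge m\}$ for both groups. Lemma 2(b) gives $\one_{\mathcal G^c}\le\Theta m^{-2/3}=\Theta\Delta$. The right side of \eqref{modular} is at most $\Theta\sum_{j\in\NA}(g_j^2+\int_0^{X_j}\bar\kappa^2dt)$. By \eqref{rule} and Lemma 2(a), its expectation on $\mathcal G^c$ is $O(\Delta)$.

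On $\mathcal G$ we have $k\le\Theta_0\bar\kappa$, where, with $\bar b$ from Lemma 2,
\[
\Theta_0\coloneqq\Big(2\vee\sup_{b<m}\frac{Y_B}{\bar b}\Big)\Big(2\vee\sup_{a<m}\frac{a\vee1}{Y_A\vee1}\Big)\le\Theta .
\]
Only patients with $a_x(X_j)<m$ enter $\Theta_0$, so it is measurable for the $\sigma$-field $\mathcal L$ of Lemma 6. We use that lemma twice: once with $\gamma_j=\Theta_0g_j$ and $w_j=\gamma_j^2$, and once for each $t$ with $\gamma_j=\Theta_0\bar\kappa(t)$ and $w_j=Y_j(t)\gamma_j^2$. By \eqref{rule}, the expectation of \eqref{modular} on $\mathcal G$ is at most a constant times
\[
\sum_jE[g_j^3]+\Delta\Big\|\sum_jg_j^2\Big\|_4+\int\big(\bar\kappa^3a+\Delta\bar\kappa^2\|Y_A\|_4\big)\,dt .
\]
Rosenthal's inequality gives $\|\sum g_j^2\|_4\lesssim1$ and $\|Y_A\|_4\lesssim a+a^{1/4}\one\{a<1\}$. As $\bar\kappa\le\theta+1$, Lemmas 1(a) and 2(a) show that the display is $O(\Delta)$. This proves \eqref{goal}, and hence $K\le C\eps$.

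\step{Step II: Lower bound}
We show that a truncated mean of $Z$ is positive and of order $\eps$. Let $\theta$ be large. Now take a smooth nonincreasing $\phi:\mathbb R\to(0,2]$ with bounded derivatives and $\phi(y)=y^{-1/2}$ for all $y\ge1/2$. Again put $z\coloneqq u\phi(v)$. Fix a smooth $f_0$ with $\one_{[-1,1]}\le f_0\le\one_{[-2,2]}$. For $\tau\ge4$ let $f(y)\coloneqq f_0(y/\tau)$ and $\psi(y)\coloneqq yf(y)-f'(y)$. Since $\int\psi\,d\Phi=0$ and $\int|\psi'|\,dy\le C\tau$,
\begin{equation}\label{BV}
|E[\psi(Z)]|\le C\tau K.\tag{A.8}
\end{equation}
We have $|f'|+|f''|\le C/\tau$, so that $\omega\le C|\nabla z|/\tau$ in Lemma 5. Lemmas 3(c), 4(a) and 5 give
\begin{equation}\label{mean}
E[\psi(z)]=E[f(z)\Gamma]+O(\eps/\tau),\qquad\Gamma=D\phi(v)+\cI[h\nabla\phi(v)].\tag{A.9}
\end{equation}

In group $B$, \eqref{dB} gives $\nabla v\le\sigma^{-2}$, so $\cI_B[h\nabla\phi(v)]\ge-C\sigma^{-3}\sum_{j\in\NB}X_j$. In group $A$, write $\nabla v=k(t)^2+e_j(t)$. By Taylor's formula,
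\[
-\nabla\phi(v)\ge\phi(v)-\phi(v+k^2)+|\phi'(v+k^2)|\,e_j-Ce_j^2 .
\]
An event after $t$ enters the integrals in \eqref{dA} for exactly $Y_A-1$ patients. Therefore
\[
\sum_{j\in\NA}Y_j(t)e_j(t)=\int_{(t,\infty)}k^2\Big(\one\{Y_A\ge2\}\frac{2Y_A-1}{Y_A-1}-1\Big)dN_A\ge-k_*^2 .
\]
Also $\sum Y_je_j^2\le C\sum k_j^4$ by \eqref{copson}. With $\int k\,dt\le\Theta\Delta^{1/3}$ and $k_*\le\Theta$ from Lemma 2, we conclude that
\begin{equation}\label{Gam}
\Gamma\ge c\,\Xi\,\one\{\tfrac12\le v\le2\}-\frac C{\sigma^3}\sum_{j\in\NB}X_j-\Theta\Delta^{1/3}\Big(k_*+\sum_{j\in\NA}k_j^4\Big),\tag{A.10}
\end{equation}
where $\Xi\coloneqq D+\int k(k\wedge1)^2Y_A\,dt$. The two subtracted terms have expectations $Cd_B/\sigma^3$ and $O(\eps^{13/12})$, by \eqref{rule} and Lemma 2(a),(d).

We have $E[\Xi]\ge E[D]\ge\beta$. Moreover $\Xi\ge\int(Y_B/\sigma)^3(Y_A+Y_B/\sigma)^{-2}dt$, and this integrand is convex in $(Y_A,Y_B)$. By Jensen's inequality, $E[\Xi]\ge\frac14\sigma^{-3}\int((R-1)\wedge\sigma)^2d\mu$. Lemma 1(d) now gives
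\begin{equation}\label{Xi}
E[\Xi]\ge c\,\eps-Cd_B/\sigma^3.\tag{A.11}
\end{equation}

Next we claim that
\begin{equation}\label{Xitail}
E\big[\Xi;\ |z|>\tau\text{ or }v\notin[\tfrac12,2]\big]\lesssim\eps/\tau+\eps^{13/12}.\tag{A.12}
\end{equation}
By Lemma 2, $\Xi\le D+\Theta\int_{a\ge1}\bar\kappa^3a\,dt+\Theta\int_{a<1}k\,dt\le\Theta\Delta^{1/3}$. The event that $v\notin[1/2,2]$ or $|u-u_0|>1$ has probability $O(\Delta)$ by Lemma 3. By H\"older's inequality it contributes $O(\Delta^{1/3+3/4})$. Outside this event, $|z|>\tau$ implies $|u_0|\ge\tau/4$. Since $E[(\Xi-D)|z|]\le E[\Theta\int\bar\kappa^3Y_A\,dt]\lesssim\Delta$, it suffices to prove $E[D|u_0|]\lesssim\eps$.

Write $u_0=M_B/\sigma+\ell_A$ with $\ell_A\coloneqq\sum_{j\in\NA}\ell_j$. Given the data of group $B$, the mean of $D$ is $\sigma^{-1}\int pY_B\,dt$ for a deterministic function $0\le p\le1$. This variable has mean at most $\eps$. By Lemma 1(b) its variance is at most $4\eps/\sigma\le4\eps^2$. The Cauchy--Schwarz inequality gives $E[D|M_B|/\sigma]\lesssim\eps$. For the other part,
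\[
E[D|\ell_A|]\le\Delta E|\ell_A|+\frac1\sigma\int b\,E[|\ell_A|;\ Y_A(t)=0]\,dt .
\]
If $a(t)>\Delta^{-1/2}$, the inner expectation is $O(e^{-a/2})=O(\Delta/a)$ by the Cauchy--Schwarz inequality. If $a(t)\le\Delta^{-1/2}$, then $a(t)/n_A\le1/2$ by Lemma 1(d). Given $Y_A(t)=0$, the $\ell_j$ remain independent. Their sum has conditional variance $O(1)$, and its conditional mean is in absolute value at most
\[
2n_A\big|E[\ell_j;\ X_j\ge t]\big|\le2\big(n_AE[g_j^3]\big)^{1/3}a(t)^{2/3}\lesssim1 .
\]
The inner expectation is then $O(P(Y_A(t)=0))$. By Lemma 1(c), $E[D|\ell_A|]\lesssim\eps$, and \eqref{Xitail} follows.

It remains to pass from $z$ to $Z$. On $\{v\ge1/2\}$ we have $|Z|\le|z|+\sqrt{n_*}$, and $Z=z$ if $n_*=0$. Since $|\psi(y)|\le C\min\{1+|y|,\tau\}$,
\[
E|\psi(Z)-\psi(z)|\le CE[n_*(1+|u|)]+C\tau P(v<1/2).
\]
If patient $j$ is counted in $n_*$, then $k_j=0$ and
\[
|u|\le D+\int k\,dt+\frac{|M_B|}\sigma+\Big|\sum_{l\in\NA\setminus\{j\}}\int k\,dM_l\Big| .
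\]
Given $\xi_j$, the first two terms have mean $O(\Delta^{1/3})$, which is at most $1$. The third has mean at most $1$. By Lemma 1(c), the fourth has second moment at most $\sigma^{-2}\int_\cS(2b^2/a+b)\,dt\le2E[v_0]\le3$. So $E[|u|\mid\xi_j]\le C$, with $C$ independent of $\theta$. By \eqref{big} and Lemma 3(c),
\[
E|\psi(Z)-\psi(z)|\le C\Delta/\theta+O(\tau\Delta^2).
\]
Combining this with \eqref{BV}--\eqref{Xitail}, we find
\[
C\tau K+Cd_B/\sigma^3\ \ge\ \eps\Big(c-\frac C\theta-O\big(\tau^{-1}+\eps^{1/12}+\tau\Delta\big)\Big).
\]
Choose first $\theta$ and then $\tau$ large. Since $\eps\le5\Delta^{1/3}$, there is then an absolute $\Delta_0>0$ such that the bracket is at least $c/2$ whenever $\Delta\le\Delta_0$.

\step{Step III: Designs with $\Delta$ bounded below}
Here the upper bound follows from $K\le1$. The necessity part of Theorem 2, whose proof uses only Lemma 1, shows that the infimum of $K$ over all designs with $\Delta\ge\Delta_0$ is positive. As $\eps\le5$, the lower bound follows. \quad$\Box$

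\claim{Theorem 2}\textit{Consider any sequence of designs as in Theorem 1. Then $Z\stackrel{\mathcal D}{\to}\mathcal N(0,1)$ if and only if $\Delta\to0$. In that case, with $G(t)\coloneqq\sigma^{-2}\int_0^t(R\wedge\sigma)\,d\mu$:}
\begin{itemize}
\item \textit{$\sup_{t\le\infty}|V(t)/\sigma^2-G(t)|\to0$ in probability.}
\item \textit{$U(G^{-1}(\cdot))/\sigma$ converges in the Skorokhod space on $[0,1]$ to standard Brownian motion.}
\end{itemize}

\pf \emph{Sufficiency.} Let $\Delta\to0$. Then $K\to0$ by Step I above and Lemma 1(c). Take $\theta=1$. By \eqref{big} and Lemma 3(b), we may replace $(U/\sigma,V/\sigma^2)$ with $(u_0,v_0)$. Lemma 2(a) and monotonicity give $\sup_t|v_0-G|\to0$ in probability. The largest jump of $u_0$ is at most $\max_jg_j$, whose third moment is $O(\Delta)$. Martingales that start at $0$, whose optional variation converges in probability to the identity and whose largest jump tends to $0$ in mean converge to Brownian motion \cite[Theorem 7.1.4]{EK}. This applies to $u_0\circ G^{-1}$.

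\step{Necessity}
Let $K\to0$. Since $Z\le\sqrt{N_B(\infty)}$, we have $P(Z\ge\sqrt l)\le d_B^l/l!$ for all integers $l\ge1$. For bounded $d_B$ and large $l$, this is less than $\Phi(-\sqrt l)/2$. Hence $d_B\to\infty$, and $\sigma\ge\sqrt{d_B}\to\infty$.

Suppose that $\Delta\ge\Delta_1>0$ along a subsequence. We show that the left tail of $Z$ is then too light. The argument combines the method of mixtures for self-normalized processes \cite{PKL} with an exponential bound that exploits the sign of the large jumps (compare \cite{BT}). No truncation is used here: let $u=U(\infty)/\sigma$, $v=V(\infty)/\sigma^2$ and $k=Y_B/(\sigma Y_A)\in[0,\infty]$. The event
\[
\mathcal B\coloneqq\big\{d_B/2\le N_B(\infty)\le2d_B,\ \ Y_B\ge b/2\text{ on }\{b\ge\sqrt\sigma\}\big\}
\]
depends only on group $B$. Its probability tends to $1$, by Chebyshev's inequality and by Doob's inequality for the martingale $Y_B/b$. By Lemma 1(a),(d), we eventually have on $\mathcal B$
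\begin{equation}\label{pen}
\frac1\sigma\int Y_B\Big(\frac{Y_B}{\sigma a}\wedge1\Big)^2dt\ge\frac18\Big(\frac\Delta2-\frac{d_B}{\sigma^3}-\frac1{\sqrt\sigma}\Big)\ge\frac{\Delta_1}{20}.\tag{A.13}
\end{equation}

For $0<\lambda\le\lambda_1\coloneqq\sigma d_B^{-1/3}$ put $W_\lambda\coloneqq\exp(-\lambda u-\lambda^2v/2)$. Let $\gamma(y)\coloneqq\exp(y\wedge1-(y\wedge1)^2/2)$ for $y\ge0$. Then
\[
1\vee e^{y-y^2/2}\le\gamma(y)\le1+y-\tfrac16\,y(y\wedge1)^2 .
\]
For $y\le1$ the upper bound follows from $\log(1+y)\ge y-y^2/2+y^3/6$. For $y\ge1$ it follows from $e^{1/2}<11/6$. With $s\coloneqq\lambda/\sigma$, let $\mathcal E^A$ and $\mathcal E^B$ be the stochastic exponentials of $\int(\gamma(\lambda k)-1)\,dM_A$ and $-sM_B$:
\begin{align*}
\mathcal E^A_t&=\exp\Big(\int_0^t\log\gamma(\lambda k)\,dN_A-\int_0^t(\gamma(\lambda k)-1)Y_A\,dt'\Big),\\
\mathcal E^B_t&=(1-s)^{N_B(t)}\exp\Big(s\int_0^tY_B\,dt'\Big).
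\end{align*}
The first is a bounded martingale. The second and $\mathcal E\coloneqq\mathcal E^A\mathcal E^B$ are nonnegative local martingales. Eventually $s\le1/2$, so $\log(1-s)\ge-s-s^2/2-s^3$. Also $s^3N_B\le2$ on $\mathcal B$. Hence, on $\mathcal B$,
\begin{equation}\label{W}
W_\lambda\le e^2\,\mathcal E_\infty\,e^{-\Pi_\lambda},\qquad\Pi_\lambda\coloneqq\frac\lambda{6\sigma}\int Y_B(\lambda k\wedge1)^2\,dt.\tag{A.14}
\end{equation}

Let $\lambda\ge1$. Condition on the data of group $B$, and let $\widetilde P$ have density $\mathcal E^A_\infty$. On $\{a(t+)>0\}$, the process $Y_A(t+)/a(t+)$ is a $P$-martingale with mean $1$. At events of group $A$ it jumps down, while $\mathcal E^A$ can only jump up. Their covariation is therefore nonincreasing, and $Y_A(t+)/a(t+)$ is a $\widetilde P$-supermartingale. By the maximal inequality, $Y_A\le\lambda a$ holds at almost all times with $\widetilde P$-probability at least $1-1/\lambda$. On that event \eqref{pen} gives $\Pi_\lambda\ge\lambda\Delta_1/120$. Thus
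\begin{equation}\label{large}
E[W_\lambda;\ \mathcal B]\le e^2\big(\lambda^{-1}+e^{-\lambda\Delta_1/120}\big)\qquad(1\le\lambda\le\lambda_1).\tag{A.15}
\end{equation}

Now let $\lambda\le1$. By Lemma 1(c), $E[Y_Ak(k\wedge1);\,Y_A>0]\le2\sigma^{-2}b(R\wedge\sigma)$. By \eqref{sigma},
\[
s^2d_B+E\int(\lambda k\wedge1)^2Y_A\,dt\le3\lambda .
\]
Markov's inequality, applied to the sum of the jumps of $\lambda^2V/\sigma^2$ capped at $1$, gives $P(\lambda^2v\ge1)\le3\lambda$. Let $\varsigma\le\infty$ be the first time at which $\mathcal E\ge2$. Since $\gamma(y)-1\le y\wedge1$, the same display gives $E(\mathcal E_\varsigma-1)^2\le12\lambda$. As $E[\mathcal E_\infty]\le1$, we get $E(\mathcal E_\infty-1)_+\le E(1-\mathcal E_\infty)_+\le E|1-\mathcal E_\varsigma|\le\sqrt{12\lambda}$. By \eqref{W},
\begin{equation}\label{small}
E[W_\lambda;\ \mathcal B,\ \lambda^2v\ge1]\le C\sqrt\lambda\qquad(0<\lambda\le1).\tag{A.16}
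\end{equation}

By \eqref{large} and \eqref{small}, the integral $\int_0^{\lambda_1}E[W_\lambda;\mathcal B,\lambda^2v\ge1]\,d\lambda/\lambda$ is bounded by a constant that depends only on $\Delta_1$. Fix $y>1$. On $\mathcal B\cap\{-y\le Z\le-1\}$, all $\lambda$ with $|Z|\le\lambda\sqrt v\le|Z|+1$ eventually lie below $\lambda_1$, because $v\ge d_B/(2\sigma^2)$. For these $\lambda$ we have $W_\lambda\ge e^{(Z^2-1)/2}$. So $E[e^{Z^2/2}/|Z|;\ \mathcal B,\ -y\le Z\le-1]$ is eventually bounded by a constant that does not depend on $y$. But $K\to0$ forces this expectation to converge to $\Phi'(0)\log y$. For large $y$ this is a contradiction. \quad$\Box$

\claim{Corollary 1}\textit{Fix the survival and censoring distributions. Let $n_B=n$ run through the positive integers, with $\pi$ bounded away from $0$ and $\infty$. Then $Z\stackrel{\mathcal D}{\to}\mathcal N(0,1)$ if and only if $L$ from \eqref{Ldef} satisfies $L(sy)/L(y)\to1$ as $y\to\infty$ for all $s>0$.}

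\pf Since $r>0$ holds $\nu$-almost everywhere, $L(1)>0$. By Fubini's theorem,
\[
\Upsilon(y)\coloneqq\frac{\int(r\wedge y)^2\,d\nu}{yL(y)}=2\int_0^1\Big(1-\frac{L(sy)}{L(y)}\Big)ds .
\]
As $L$ is nondecreasing, it varies slowly if and only if $\Upsilon(y)\to0$. From $R=1+\pi r$ we get $\sigma_n\to\infty$, $\sigma_n^2\asymp nL(\sigma_n)$ and $\Delta\asymp\Upsilon(\sigma_n)$. Since $L(y)/y$ is nonincreasing, $\sigma_{n+1}/\sigma_n$ is bounded. Also $\Upsilon(y)\le(y/\sigma_n)\Upsilon(\sigma_n)$ for $y\ge\sigma_n$. Hence $\Delta\to0$ if and only if $\Upsilon(y)\to0$, and Theorem 2 applies. \quad$\Box$

\claim{Lemma 1}\textit{The following hold for every design and $x=A,B$.}
\begin{itemize}\itshape
\item[(a)] For $p,y>0$, $\int_{a_x<y}a_x^p\,dt\le y^p/p$ and $\int_{a_x\ge y}a_x^{-p}\,dt\le y^{-p}/p$. Moreover, $\sum_{j\in\mathcal N_x}P(a_x(X_j)<y)\le y$.
\item[(b)] For bounded $w\ge0$, $F\coloneqq\int_0^\cdot w\,dt$ and $p\ge1$,
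\[
\int F^pa_x\,dt\le\sum_{j\in\mathcal N_x}E[F(X_j)^p]\le p^p\int w^pa_x\,dt .
\]
\item[(c)] $\mu(R>\sigma)\le\sigma\Delta$ and $\beta\le\sigma^{-1}\int b/(a\vee1)\,dt\le4\Delta^{1/3}$. Furthermore, $E[J_A/Y_A]\le1\wedge(2/a)$, and this remains true if one patient is left out of $J_A$ and $Y_A$.
\item[(d)] If $d_B>1$, which is the case if $\Delta<1$, then $\sigma^2\ge d_B$, $\Delta\ge\sigma/d_B\ge1/\sigma$ and $\sigma^{-3}\int((R-1)\wedge\sigma)^2d\mu\ge\Delta/2-d_B/\sigma^3$. If $\Delta\le1/2$, then $n_A\wedge n_B\ge\Delta^{-2}/3$.
\end{itemize}

\pf (a) The integral bounds hold because $e^ta_x(t)$ is nonincreasing. The sum equals the supremum of $a_x$ over the half-line $\{a_x<y\}$.

(b) The left side equals $\sum E[\delta_jF(X_j)^p]$. The middle term equals $p\int F^{p-1}wa_x\,dt$. Apply H\"older's inequality to it and use the first inequality.

(c) The first claim is immediate, and $(1-a/n_A)^{n_A}\le1/(a\vee1)$. By H\"older's inequality and (a),
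\[
\frac1\sigma\int_{R\le\sigma}\frac{b\,dt}{a\vee1}\le\Big(\int_{R\le\sigma}\frac{b^3\,dt}{\sigma^3a^2}\Big)^{1/3}\Big(\int\frac{a\,dt}{(a\vee1)^{3/2}}\Big)^{2/3}\le3^{2/3}\Delta^{1/3}.
\]
The set $\{R>\sigma\}$ adds at most $\Delta$. For the last claim, a binomial variable $Y$ with parameters $l,p$ has $E[\one\{Y\ge1\}/Y]\le2E[1/(Y+1)]\le2/((l+1)p)$.

(d) If $\sigma\le1$, then $\sigma=d_B$ and $\Delta=1$. Otherwise $R\wedge\sigma\ge1$, so $\sigma^2\ge d_B$. The Cauchy--Schwarz inequality in \eqref{sigma} gives $\sigma^4\le d_B\sigma^3\Delta$. Next, $(R\wedge\sigma)^2\le2((R-1)\wedge\sigma)^2+2$. Finally $n_B\ge d_B\ge\Delta^{-2}$, and for $\Delta\le1/2$ H\"older's inequality gives
\[
\frac1{2\Delta}\le\frac{d_B}\sigma-\Delta\le\frac{\mu(R\le\sigma)}\sigma\le\Delta^{1/3}\Big(\int a\,dt\Big)^{2/3}\le\Delta^{1/3}n_A^{2/3}.\quad\Box
\]

\claim{Lemma 2}\textit{Let $\bar b(t)\coloneqq b(t)+\sqrt\sigma(1+t)^{-2}$, and let $G$ be as in Theorem 2.}
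\begin{itemize}\itshape
\item[(a)] $\int\bar\kappa^pa\,dt+\sum_jE[g_j^p]$ is $O(\Delta)$ for $p\ge3$ and $O(1)$ for $p=2$. Also $\int(1+t)^2\bar\kappa^2a\,dt\lesssim\sigma\Delta$. For all $t$, $|E[v_0(t)]-G(t)|\le\theta\Delta$ and $\operatorname{Var}v_0(t)\lesssim\Delta$.
\item[(b)] $1+\max_{j\in\NB}X_j\le\Theta\sigma^{1/4}$, and simultaneously for all $t$,
\begin{gather*}
|Y_x-a_x|\le\Theta(a_x\vee1)^{2/3},\qquad a_x\vee1\le\Theta(Y_x\vee1),\\
Y_B\le\Theta\bar b,\qquad k\le\Theta\bar\kappa,\qquad\widehat\Lambda_A(t)\le t+\Theta .
\end{gather*}
\item[(c)] $D+\int k\,dt\le\Theta\Delta^{1/3}$ and $v+|u|+\sup_t|\int_0^tk\,dM_A|\le\Theta$.
\item[(d)] $E[\Theta k_*]\lesssim\beta^{3/4}$.
\end{itemize}

\pf (a) We have $\kappa\le\theta$ and $\int\kappa^3a\,dt\le\theta^2\Delta$. Next, $E[v_0(t)]=\sigma^{-2}\int_0^t(1+\one_\cS(R-1))\,d\mu$. The integrand equals $R\wedge\sigma$ on $\{R\le\sigma\}$ and differs from it by at most $\theta\sigma$ elsewhere. This proves the bound on the mean, and $\int\kappa^2a\,dt\lesssim1$. Furthermore, $(1+t)^2\kappa^2a\le\sigma\kappa^3a+(1+t)^4b/\sigma^2$, whose integral is $O(\sigma\Delta)$ by Lemma 1(b). The second summand of $\bar\kappa$ adds $O(\sigma^{-p/2})$ to the integrals with $p$th powers. The bounds for $g_j$ follow from Lemma 1(b), and $\operatorname{Var}v_0(t)\le\sum E[g_j^4]$.

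(b) By Lemma 1(b), $E[\max_{\NB}X_j^p]\le p^p\sigma^2$. Taking $p\ge8$ gives the first claim. On $\{2^l\le a_x<2^{l+1}\}$ with $l\ge0$, Doob's inequality for the martingale $Y_x/a_x$ and the binomial moments give
\[
E\sup\big(|Y_x-a_x|/a_x^{2/3}\big)^p\lesssim2^{-lp/6}\qquad(p\ge2).
\]
These bounds are summable. On $\{a_x<1\}$, $Y_x$ is bounded by a binomial variable with mean at most $1$. Changing one observation changes $Y_x$ by at most $1$, so the moment bounds also hold given $\xi_j$. This proves the bound on $|Y_x-a_x|$.

If $a_x\ge1$ and $Y_x<a_x/2$, that bound forces $a_x\le8\Theta^3$. This proves the next claim. We also get $Y_B\le\Theta(b+\one\{t\le\max_{\NB}X_j\})\le\Theta\bar b$, and hence $k\le\Theta\bar\kappa$. Finally, deleting patient $j$ lowers $\widehat\Lambda_A$ by at most $1$. The remaining estimator is independent of $\xi_j$. It is at most $t$ plus a martingale whose optional variation is at most $\sum_ll^{-2}$. The Burkholder--Davis--Gundy (BDG) inequality bounds all moments of the supremum of this martingale.

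(c) By (b) and Lemma 1(c), $\int k\,dt\le\Theta\sigma^{-1}\int\bar b/(a\vee1)\,dt\le\Theta\Delta^{1/3}$. Likewise $D\le\int k\,dt+\Theta\sigma^{-1}\int_{\cS^c}\bar b\,dt\le\Theta\Delta^{1/3}$. Next, $v\le N_B(\infty)/\sigma^2+\Theta\int\bar\kappa^2dN_A$. Both sums have independent bounded terms and bounded mean, so $v\le\Theta$. Given $\xi_j$ with $j\in\NA$, the processes $M_B/\sigma$ and $\int k\,d(M_A-M_j)$ are martingales with optional variation at most $v$. Also $|\int_0^tk\,dM_j|\le\sup k+\int k\,dt$. Apply the BDG inequality.

(d) We have $E[k_*]=\sigma^{-1}\int_\cS P(Y_A=1)\,d\mu$. Since $n_A\ge16$,
\[
P(Y_A=1)=a(1-a/n_A)^{n_A-1}\le P(Y_A=0)^{7/8}\,ae^{-a/16}.
\]
H\"older's inequality and Lemma 1(c) give $E[k_*]\lesssim\beta^{7/8}$. As $k_*\le\Theta$, we obtain $E[\Theta k_*]\le E[\Theta k_*^{6/7}]\lesssim(E[k_*])^{6/7}$. \quad$\Box$

\claim{Lemma 3}
\begin{itemize}\itshape
\item[(a)] $|k-\kappa|\le\Theta(\Delta^{1/2}\kappa+1/a)$ at all times with $a\ge m$ and $Y_A\ge1$.
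\item[(b)] $E\sup_t|u-u_0|^3+E\sup_t|\sqrt v-\sqrt{v_0}|^3+E|\sqrt{v(\infty)}-1|^3\lesssim\Delta$.
\item[(c)] $P(v(\infty)<1/2)\lesssim\Delta^2$.
\end{itemize}

\pf Where $Y_A\ge1$, we have $k-\kappa=\one_\cS(Y_B-b)/(\sigma Y_A)+\kappa(a-Y_A)/Y_A$. For $0<\eta\le1$, $(b\vee1)^{2/3}\le\eta b+\eta^{-2}$. Lemma 2(b) therefore gives
\[
|k-\kappa|\le\Theta\big((\eta+Y_A^{-1/3})\kappa+\Delta\eta^{-2}/Y_A\big).
\]
The choice $\eta=\Delta^{1/2}$ proves (a).

For (b) take $\eta=\Delta^{1/3}$ and put $\rho\coloneqq\int(k-\kappa)^2dN_A$. We have $\int\kappa^2dN_A\le\Theta$ and $\int Y_A^{-2}dN_A\le2$. H\"older's inequality then gives
\[
\rho\le\Theta\Big(\Delta^{2/3}+\Big(\int\kappa^3\,dN_A\Big)^{2/3}\Big),
\]
so $E[\rho^{3/2}]\lesssim\Delta$ by \eqref{rule}. Now $u-u_0=D-\int(k-\kappa)\,dM_A$, and the first bound follows from Lemma 2(c) and the BDG inequality. The second follows from $|\sqrt v-\sqrt{v_0}|\le\sqrt\rho$. For the third, use also $|\sqrt{v_0}-1|^3\le(v_0-1)^2$ and Lemma 2(a).

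For (c) let $\cS_1\coloneqq\{a\ge m,\ \kappa\le\Delta^{1/2}\}$ and $v_1\coloneqq N_B(\infty)/\sigma^2+\int_{\cS_1}\kappa^2dN_A$. Then
\[
E[v_0-v_1]\le\Delta^{-1/2}\int\kappa^3a\,dt+m^{1/3}\Big(\int\kappa^3a\,dt\Big)^{2/3}\lesssim\Delta^{1/6}.
\]
The summands of $v_1$ are independent and at most $\Delta$, so its fourth central moment is $O(\Delta^2)$. Hence $P(v_1<3/4)\lesssim\Delta^2$. By (a), $\rho_1\coloneqq\int_{\cS_1}(k-\kappa)^2dN_A\le\Theta\int_{a\ge m}(\Delta\kappa^2+a^{-2})\,dN_A$. The last integral has mean $O(\Delta)$ and independent summands of size $O(\Delta)$. Thus $\|\rho_1\|_2\lesssim\Delta$. The claim follows from $\sqrt v\ge\sqrt{v_1}-\sqrt{\rho_1}$. \quad$\Box$

\claim{Lemma 4}\textit{We have $|h|+|\nabla u|\le\Theta$ for all $j$ and almost all $t\le X_j$. Moreover:}
\begin{itemize}\itshape
\item[(a)] $E\big[\Theta\,\cI[|h|(h^2+|\nabla u|^2+|\nabla v|)]\big]\lesssim\Delta$.
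\item[(b)] $E\big|\cI[h(\nabla u-h)]\big|\lesssim\eps$.
\end{itemize}

\pf In group $A$, $|\nabla u|\le k+3\sqrt v$ by \eqref{dA} and \eqref{copson}. In group $B$, $0\le\nabla u\le(1+\widehat\Lambda_A(X_j))/\sigma\le\Theta(1+X_j)/\sigma$. Lemma 2 gives the first claim.

(a) By \eqref{dA}, Young's inequality and \eqref{copson} with $(p,q)=(1,3)$ and $(2,3/2)$, the sum over group $A$ is at most a constant times
\[
\int k^3Y_A\,dt+\sum_{j\in\NA}(H_j^3+k_j^3)\le\Theta\sum_{j\in\NA}\Big(g_j^3+\int_0^{X_j}\bar\kappa^3dt\Big).
\]
For group $B$, note that $\sum_{j\in\NB}X_jY_j(t)=tY_B(t)+\int_t^\infty Y_B\,dt'\le\Theta(1+t)\bar b(t)$ and $k\bar b/Y_B\le\Theta\bar\kappa$. By \eqref{dB}, the sum over group $B$ is at most
\[
\frac\Theta{\sigma^3}\sum_{j\in\NB}X_j(1+X_j)^2+\frac\Theta\sigma\int(1+t)\bar\kappa^2\,dN_A .
\]
By Lemma 1(b), $\sum_{\NB}X_j(1+X_j)^2$ has $L^2$-norm $O(d_B)$. The other terms are handled by \eqref{rule} and Lemma 2(a).

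(b) When \eqref{dA} is summed over the patients at risk, each later event cancels, except one with $Y_A=1$:
\[
\sum_{j\in\NA}Y_j(t)(\nabla u-h)=\int_{(t,\infty)}k\,\one\{Y_A=1\}\,dN_A .
\]
By Lemma 2(c),(d), $E|\cI_A[h(\nabla u-h)]|\le E[k_*\int k\,dt]\lesssim\Delta^{1/3}\beta^{3/4}\le\eps$.

Summing \eqref{dB} in the same way gives $u(t)-u(\infty)$. Hence $\cI_B[h(\nabla u-h)]=-\sigma^{-1}\int t\,du$. By Lemmas 1(b) and 2(a),
\[
E\Big|\int t\,d(u-D)\Big|\le\Big(E\int t^2\,dv\Big)^{1/2}\lesssim(\sigma\Delta)^{1/2}\le\sigma\Delta .
\]
Since $t\le\sigma+t^2/\sigma$ and $E[D]\le\eps$, we also have $E\int t\,dD\le\sigma\eps+\sigma^{-2}\int t^2b\,dt\lesssim\sigma\eps$. \quad$\Box$

\claim{Lemma 5}\textit{Let $\phi$ be the function from Step I or Step II, and $z=u\phi(v)$. Let $f$ be bounded and absolutely continuous, with a bounded version $f'$ of its derivative. Let $\omega$ be the supremum of $|f'(y)-f'(z)|$ over the closed interval between $z$ and $z^+$. Then $\Gamma\coloneqq D\phi(v)+\cI[h\nabla\phi(v)]$ satisfies $E|\Gamma|\lesssim\eps$, and}
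\[
\big|E[zf(z)-v\phi(v)^2f'(z)]-E[f(z)\Gamma]\big|\lesssim\eps\sup|f'|+E\,\cI\big[|h|(|h|+|\nabla u|)\,\omega\big].
\]

\pf The observed event time of patient $j$ has sub-density $E[Y_j(t)]$. Furthermore, $Y_j(t)$ is independent of the other patients, and on $\{X_j\ge t\}$ the value $h_j(t)$ does not depend on $\xi_j$. For bounded $F$ and $p=1,2$, this gives the Mecke-type identity
\[
E\Big[F\sum_j\int h_j^p\,dN_j\Big]=E\,\cI[h^pF^+].
\]
Write $\phi=\phi(v)$ and $\phi^+=\phi(v^+)$. Since $\cI[h]=D$, we obtain
\begin{align*}
E[zf(z)]&=E\,\cI[h\phi^+f(z^+)]=E[f(z)\Gamma]+E\,\cI[h\phi^+(f(z^+)-f(z))],\\
E[v\phi^2f'(z)]&=E\,\cI[h^2(\phi^+)^2f'(z^+)].
\end{align*}
We have $|\phi^+-\phi|\le C|\nabla v|$ and $|\nabla z-\phi\nabla u|=|u^+(\phi^+-\phi)|\le\Theta|\nabla v|$. Therefore
\begin{align*}
\phi^+(f(z^+)-f(z))&=\phi^2f'(z)\nabla u+O(\omega|\nabla u|+\Theta|\nabla v|\sup|f'|),\\
h(\phi^+)^2f'(z^+)&=\phi^2f'(z)h+O(\omega|h|+\Theta|\nabla v|\sup|f'|).
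\end{align*}
The factor $\phi^2f'(z)$ does not depend on $(j,t)$. Subtract the two lines, multiply by $h$ and apply Lemma 4. The bound on $E|\Gamma|$ follows from $E[D]\le\eps$ and Lemma 4(a). \quad$\Box$

\claim{Lemma 6}\textit{Let $z$ and $q_\gamma$ be as in Step I, and let $C_1$ be a sufficiently large constant. Call $j\in\mathcal N_x$ regular if $a_x(X_j)\ge m$ and $g_j\le C_1\Delta$. Let $\mathcal L$ be generated by the set of irregular patients and their observations. If $w_j,\gamma_j\ge0$ are measurable with respect to $(\mathcal L,\xi_j)$, then}
\[
\sum_jE[w_jq_{\gamma_j}(z)]\lesssim\sum_jE[w_j\gamma_j]+\Delta\Big\|\sum_jw_j\Big\|_2 .
\]

\pf We adapt the concentration argument of Stein's method (see \cite{CS,CGS}) so that the nonlinear remainder enters only through its square. Adding $C_1\Delta$ to $\gamma_j$, we may assume $\gamma_j\ge C_1\Delta$.

\step{Deleting a regular patient}
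Let the superscript $(i)$ indicate that the regular patient $i\in\mathcal N_x$ is deleted, with $\sigma$ and $\cS$ unchanged. Put $e_i\coloneqq\Delta^{1/2}g_i+1/a_x(X_i)$. We claim that
\begin{equation}\label{del}
|u-u^{(i)}-\ell_i|+|v-v^{(i)}|\le\Theta e_i.\tag{A.17}
\end{equation}
We use the bound $|\int_0^t\iota\,dF|\le2\iota(t)\sup|F|$, valid by partial summation for nondecreasing $\iota\ge0$ and $F(0)=0$.

For $i\in\NA$ let $\iota\coloneqq1/((Y_A-1)\vee1)\le\Theta/a$. Then
\[
u-u^{(i)}-\ell_i=-\delta_i(k-\kappa)(X_i)+\int_{[0,X_i)}\iota k\,dM_A+\int_0^{X_i}(\iota Y_Ak-\kappa)\,dt .
\]
Here $|\iota Y_A-1|\le\iota$ and $\int_0^{X_i}dt/a\le1/a(X_i)$. So Lemmas 2 and 3(a) bound each term by $\Theta e_i$. Also $|v-v^{(i)}|\le k_i^2+3\iota(X_i)v\le\Theta e_i$. For $i\in\NB$,
\[
u-u^{(i)}-\ell_i=\int_0^{X_i}\frac{dD-k\,dM_A}{Y_B},\qquad|v-v^{(i)}|\le\frac{\delta_i}{\sigma^2}+\frac{2v}{Y_B(X_i)},
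\]
and Lemma 2 again gives \eqref{del}.

Hence $z=z^{(i)}+\phi(v^{(i)})\ell_i+r_i$ with $|r_i|\le\Theta e_i$. Put $r_i=e_i=0$ for irregular $i$. The $e_i^2$ are independent and of size $O(\Delta)$. A dyadic decomposition and Lemma 1(a) give $\sum E[e_i^2]\lesssim\Delta+1/m$. By Rosenthal's inequality $\|\sum e_i^2\|_4\lesssim\Delta$, and so $\|\sum r_i^2\|_2\lesssim\Delta$.

\step{Resampling the regular patients}
Given $\mathcal L$, the observations are independent. Let $\xi_i'$ be conditionally independent copies, so that $\xi_i'=\xi_i$ for irregular $i$. Let $\ell_i',r_i',z_i'$ be the values of $\ell_i,r_i,z$ after $\xi_i$ alone is replaced with $\xi_i'$. Put $\zeta_i\coloneqq\ell_i-\ell_i'$. Then $|\zeta_i|\le2C_1\Delta$.

By Lemmas 1(a) and 2(a), the expected number of irregular patients is at most $m+CC_1^{-3}\Delta^{-2}$. By Lemma 1(d), each patient is thus regular with probability at least $1/2$. So $\sum E[\zeta_i^2\mid\mathcal L]\le4E[v_0]\lesssim1$. For a lower bound, note that $E[\zeta_i^2]$ is at least the mean square difference of two independent copies of $\ell_i$, restricted to the event that both are regular. By H\"older's inequality,
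\[
\sum_iE[\zeta_i^2]\ge2E[v_0]-C\Delta^{2/3}\big(m+C_1^{-3}\Delta^{-2}\big)^{1/3}\ge1
\]
for large $C_1$ and small $\Delta$. The $\zeta_i$ are independent, so Chebyshev's inequality gives $P(\sum\zeta_i^2<1/2)\lesssim\Delta^2$. Outside this event, $\sum_{i\ne j}\zeta_i^2\ge1/4$ for all $j$.

\step{Conclusion}
Fix $j$ and put $q\coloneqq q_{\gamma_j}$ and $F(y)\coloneqq\int_{y_0}^yq$. Then $F$ is increasing and $1$-Lipschitz, and $|F|\le2\gamma_j$. Also $q(y)\ge q(z)/4$ for $|y-z|\le\gamma_j$. We have $z-z_i'=\phi(v^{(i)})\zeta_i+r_i-r_i'$ with $1/2\le\phi\le2$. It follows that
\[
\zeta_i^2q(z)/16\le\zeta_i\big(F(z)-F(z_i')\big)+37(r_i-r_i')^2 .
\]
Indeed, if $|r_i-r_i'|\le|\zeta_i|/4$, then $z-z_i'$ has the sign of $\zeta_i$ and size at least $|\zeta_i|/4$. Otherwise $|\zeta_i|<4|r_i-r_i'|$, and the Lipschitz bound suffices.

For $i\ne j$, exchanging $\xi_i$ and $\xi_i'$ preserves the joint law and leaves $w_j$ and $\gamma_j$ unchanged. Multiplying by $w_j$ and summing over $i\ne j$, we get
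\[
E\Big[w_jq(z)\sum_{i\ne j}\zeta_i^2\Big]\lesssim\Big|E\Big[w_jF(z)\sum_{i\ne j}\zeta_i\Big]\Big|+E\Big[w_j\sum_ir_i^2\Big].
\]
Given $(\mathcal L,\xi_j)$, the $\zeta_i$ with $i\ne j$ are independent and centred, with bounded total variance. The first term on the right is therefore $O(E[w_j\gamma_j])$. Summing over $j$ and using the Cauchy--Schwarz inequality,
\[
\sum_jE[w_jq_{\gamma_j}(z)]\lesssim\sum_jE[w_j\gamma_j]+\Big\|\sum_jw_j\Big\|_2\Big(\Big\|\sum_ir_i^2\Big\|_2+P\Big(\sum_i\zeta_i^2<\tfrac12\Big)^{1/2}\Big).
\]
The last bracket is $O(\Delta)$. \quad$\Box$

\section*{Appendix B: Computation of $\Delta$ and $\beta$}

If $R\le\bar R$, then $\Delta\le\bar R/\sigma$. By Lemma 1(a), also $\beta\le\sigma^{-1}\bar R\int ae^{-a}\,d\Lambda\le2\bar R/\sigma$.

\step{Equal censoring}
Here $R=1+\pi$ and $(1+\pi)/d_B=1/d_A+1/d_B$. If this number exceeds $1$, \eqref{equal} is trivial. Otherwise
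\[
\sigma^2=(1+\pi)d_B,\qquad\Delta=\sqrt{\frac1{d_A}+\frac1{d_B}},\qquad\beta\le2\Delta,\qquad\frac{d_B}{\sigma^3}=\frac\Delta{(1+\pi)^2}.
\]
Both claims of Section 4 now follow from \eqref{main}.

\step{Uniform accrual}
If $\tau_B\le\tau_A$, then $R$ is bounded and $\sigma\asymp\sqrt n$. Let $\tau_B>\tau_A$. Without a horizon, $\nu(r=\infty)>0$, so $L$ grows linearly and Corollary 1 applies. On $[0,\tau_A)$ we have $R\asymp1/(\tau_A-t)$, $a\asymp n(\tau_A-t)$ and $b\asymp n$. For the horizon $\tau_A$ this gives
\[
\sigma^2\asymp n\log n,\qquad\int(R\wedge\sigma)^2\,d\mu\asymp n\sigma,\qquad\sigma\beta=O(1).
\]
For the horizon $\tau_A-\eta$ with $n^{-1/2}\le\eta\to0$, we have $R\wedge\sigma\asymp R$. So $\sigma^2\asymp n\log(1/\eta)$ and $\sigma^3\Delta\asymp n/\eta$, while $\sigma\beta$ is exponentially small in $n\eta$. For both horizons, $\beta+d_B/\sigma^3=o(\Delta)$, and hence $K\asymp\Delta$.

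\step{Exponential dropout}
With event rate $1$ we have $d\nu=e^{-t}dt$ and $r=e^{\varrho t}$, so $\nu(r>y)=y^{-1/\varrho}$ for $y\ge1$. Thus $L$ varies slowly exactly when $\varrho\le1$. Furthermore,
\[
\sigma\beta=n_B\int_0^\infty e^{-t}\big(1-e^{-(1+\varrho)t}\big)^{n_A}dt\asymp n^{\varrho/(1+\varrho)} .
\]
For $\varrho<1$, $\sigma^2\asymp n$ and $\Delta=O(n^{-1/2}\log n+n^{-(1-\varrho)/(2\varrho)})$. For $\varrho=1$, $\sigma^2\asymp n\log n$ and $\Delta\asymp1/\log n$. In both cases $\Delta+d_B/\sigma^3=o(\beta)$, and hence $K\asymp\beta$.

\end{document}
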